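\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}

\title{Competitive Opportunistic Scheduling with Deadlines in Overloaded Systems with Independent Fast Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A download with a deadline is often worthless unless it is finished, so an overloaded base station must decide which downloads to give up. We study this problem on the exact capacity region of a time-division downlink, under time scale separation, with arbitrary arrivals and no extra capacity. Suppose that the channels are independent, with arbitrary distributions revealed on arrival, and that the expected laxity of every task is at least a known fraction $\epsilon$ of its lifetime. We propose a deterministic Net-Laxity Bidding (NLB) policy and prove that it is $O(1/\epsilon)$-competitive for arbitrary task values. The hidden constant is absolute, and the order is optimal among deterministic policies. For i.i.d.\ channels with two-user diversity gain $g_2$, a bounded deterministic ratio is possible exactly when $\epsilon=\Omega(2-g_2)$. For i.i.d.\ channels and equal values, a randomized policy needs no laxity, and its ratio depends only on $g_2$. The first guarantee cannot be extended to correlated channels, and the last has no bounded counterpart for arbitrary non-identical channels.
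\end{abstract}

\section{Introduction}

Much cellular traffic, such as cached content and video segments, consists of files that must arrive in full by a given time. A base station (BS) can deliver more of them by serving each user near the peaks of its channel. When the requests outgrow even this gain, the BS has to abandon some files without knowing what will be requested next.

Opportunistic scheduling of flows has often been studied with average delay as the objective \cite{Sadiq,Aalto}. With deadlines, worst-case guarantees are known when a partial download earns partial value, either linear \cite{Agarwal} or concave \cite{ElAzzouni}. In the \emph{entire value model}, an unfinished file earns nothing. For this model, Wu, Zhang and Liu \cite{Wu} prove that a laxity-based policy is asymptotically optimal if the system is underloaded, the deadlines are identical, and the capacity region is replaced by its polymatroid outer bound. They give heuristics for the exact region, and leave overload and unequal values open. Later work treats stochastic arrivals in a large-system limit \cite{WuLin}.

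Overload is better understood in machine-job scheduling. With arbitrary values and no laxity, no policy has a bounded competitive ratio \cite{Canetti}. With relative laxity $\epsilon$, Lucier et al.\ \cite{Lucier} obtain the ratio $O(1/\epsilon^2)$. Eberle \cite{Eberle} improves it to $O(1/\epsilon)$, which is optimal for deterministic policies \cite{Chen}. With equal values and no laxity, a constant ratio on one machine is impossible deterministically \cite{Baruah} but possible with randomization \cite{KP}. On two or more identical machines it is possible deterministically \cite{Moseley}.

These results do not transfer directly to fading channels. On a machine, reserving slightly more service than a job needs takes slightly more time. Now consider a user that obtains half of its mean rate from a peak of probability $10^{-3}$ and half from a constant floor, and that needs half of its mean rate. Its laxity is large, and $0.1\%$ of the airtime suffices for it. Yet a safety margin of $10\%$ multiplies its airtime by about $100$. Nor can the channel states be treated as the unrelated machines of \cite{Eberle}, where each job stays on one machine.

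In this paper, we remove all three assumptions of \cite{Wu} listed above, keeping time scale separation and aiming at a competitive ratio in place of exact optimality. For independent channels with arbitrary distributions, arbitrary values and relative laxity $\epsilon$, we prove the ratio $O(1/\epsilon)$ (Theorem~\ref{t:main}). Thus independent fading does not worsen the order known for a single machine. For i.i.d.\ channels, multi-user diversity reduces the laxity needed: the optimal deterministic ratio lies between $\Omega(\kappa/\epsilon)$ and $O(1+\kappa^2/\epsilon^2)$, where $\kappa=2-g_2$ (Theorems~\ref{t:hom} and~\ref{t:lower}). For i.i.d.\ channels and equal values, the setting of \cite{Wu}, a randomized policy is $O(\log\log(16/\kappa))$-competitive with no laxity assumption (Theorem~\ref{t:unit}). Theorem~\ref{t:nec} shows that the channel assumptions cannot be dropped. We know of no earlier bounded ratio for the entire value model on the exact fading region without extra capacity.

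\section{System Model}

\subsection{Traffic and Channel Model}

A finite set of users enters a single cell. User $i$ arrives at time $A_i$ and requests a file of size $F_i>0$, with deadline $D_i$ and value $v_i>0$. Its \emph{window} is $W_i=(A_i,D_i]$, of length $T_i$. Its instantaneous rate is a random variable $R_i\ge0$ with finite positive mean. The BS learns the request and the distribution of $R_i$ at time $A_i$.

We scale each user's rate and file size so that $\E R_i=1$. Unless stated otherwise, the $R_i$ are independent. The channels are \emph{homogeneous} if the scaled rates are also identically distributed. We write $R_i=r_i(U_i)$, where $r_i$ is nonincreasing and the $U_i$ are independent and uniform on $(0,1)$.

\begin{definition}[Expected Laxity]
Following \cite{Wu}, the expected laxity of user $i$ on arrival is $L_i=T_i-F_i$. For $0<\epsilon<1$, a system has \emph{$\epsilon$-laxity} if $L_i\ge\epsilon T_i$ for all $i$.
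\end{definition}

Users with $L_i<0$ cannot be completed and are discarded. A policy for systems with $\epsilon$-laxity is given $\epsilon$. The stretch factor $\xi>1$ of \cite{Wu} corresponds to $\epsilon=1-1/\xi$.

\subsection{Scheduling Process}

As in \cite{Sadiq,Wu}, fading is so fast that service is averaged over mini-slots. At time $t$ the BS chooses rates $c_i(t)=\E[R_i\chi_i]$ for the users whose windows contain $t$. The airtime shares $\chi_i\ge0$ may depend on all the $U_j$, and $\sum_i\chi_i\le1$. These rate vectors form the exact capacity region. Dependence on $U_j$ beyond $R_j$ is just time sharing, so we do not count it as randomization. For any set of users and any weights $w_i\ge0$,
\begin{equation}\label{e:cap}
\sum_i w_ic_i(t)\le\E\max_i w_iR_i .
\end{equation}

User $i$ is \emph{completed} if $\int_{W_i}c_i\ge F_i$; surplus service is wasted. Its \emph{shortfall} $\int_{A_i}^t(1-c_i)$ is nondecreasing in $t$, and we call it \emph{alive} while this is at most $L_i$. A user is completed if and only if it is alive throughout its window.

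Let $\ALG$ be the value completed by an online policy, and $\OPT$ the largest value that can be completed on the same region when all requests are known in advance. The policy is \emph{$\rho$-competitive} if $\E[\ALG]\ge\OPT/\rho$ for every fixed request sequence.

\section{Order-Optimal Policy in Independent-Channel Systems}

\subsection{Bids and Collisions}

In a bidding policy, each user has a weight $w_i$. In each mini-slot it bids either $B_i(t)=w_iR_i$ or $B_i(t)=0$, according to $t$ and $U_i$ only. The BS serves the highest bid, breaking ties by index.

\begin{lemma}\label{l:coll}
Let $d_i$ be the amount of data for which user $i$ bids without being served. Then
\[
\sum_iw_id_i\le\sum_{i<j}\int\E\min\{B_i(t),B_j(t)\}\,dt .
\]
\end{lemma}
\begin{proof}
The left side is $\int\E[\sum_iB_i-\max_iB_i]\,dt$. Each losing bid equals the minimum of itself and the winning bid.
\end{proof}

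For an admitted user, let $y_i(t,z)=\PP(B_i(t)>z)$, which is zero for $t\notin W_i$. The \emph{congestion} is $y=\sum_iy_i$. By independence, $\E\min\{B_i,B_j\}=\int_0^\infty y_iy_j\,dz$. From now on, $\iint$ denotes integration over $t\in\mathbb R$ and $z>0$.

\subsection{Design of NLB Policy}

We charge a new user a toll for congestion and admit it if the toll is small relative to its value. Admission by congestion cost goes back to \cite{AAP}, and charging failed jobs to admitted ones is used in \cite{Lucier,Eberle}. Two further features handle fading. The safety margin of a user is determined by the tolls, and may be a tiny fraction of its file. The user also pays for collisions with an imaginary copy of itself, through a strictly increasing function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$.

\begin{definition}[NLB Policy]
When user $i$ arrives, let $y$ be the congestion of the users admitted so far. For $w>0$ and $(t,u)\in W_i\times(0,1)$, define the bid and the toll by
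\[
\beta=wr_i(u),\qquad \pi=4\int_0^{\beta}y(t,z)\,dz+\beta\psi(u).
\]
Let $S(w)=\{(t,u):\beta>0,\ \pi\le\beta\}$ and $b(w)=\int_{S(w)}r_i(u)\,dt\,du$.

a) Choose the weight $w_i$ so that $w_i\,(b(w_i)-F_i)=v_i$.

b) Admit the user if and only if $\int_{S(w_i)}\pi\,dt\,du\le2v_i$.

c) If admitted, the user bids $w_iR_i$ when $(t,U_i)\in S(w_i)$, and $0$ otherwise.
\end{definition}

We call $b(w_i)-F_i$ the \emph{net laxity}. It is the laxity left after the user gives up the expensive mini-slots. The weight is value divided by net laxity, so NLB resembles the L-MaxWeight heuristic of \cite{Wu}.

\begin{lemma}\label{l:def}
If $L_i>0$, step a) has a unique solution. For each $t$ and $w$, the set $\{u:(t,u)\in S(w)\}$ is an initial segment of $(0,1)$.
\end{lemma}
\begin{proof}
Where $r_i(u)>0$, the ratio $\pi/\beta$ is $\psi(u)$ plus four times the average of $y(t,\cdot)$ on $[0,wr_i(u)]$. The function $y(t,\cdot)$ is nonincreasing, bounded and integrable. Hence the ratio is strictly increasing in $u$, which gives the second claim. It is also continuous and nonincreasing in $w$, with limit $\psi(u)<1$ as $w\to\infty$.

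For given $t$ and $w$, the ratio equals $1$ for at most one $u$. By dominated convergence, $b$ is continuous. It is nondecreasing and tends to $T_i>F_i$. Thus $w(b(w)-F_i)$ tends to $0$ as $w\to0$, tends to infinity as $w\to\infty$, and is strictly increasing where it is positive.
\end{proof}

\subsection{Competitive Ratio of NLB Policy}

We first examine the admitted users. Let $V$ be their total value, and put $X=\sum_{i<j}\iint y_iy_j$ and $\Psi(x)=\int_0^x\psi$.

\begin{lemma}\label{l:adm}
Under NLB, $\ALG\ge V/2$ and
\begin{equation}\label{e:adm}
4X+\sum_i\iint\Psi(y_i)\le2V .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{l:def}, $B_i(t)>z$ exactly when $U_i$ lies in an initial segment of length $y_i(t,z)$. The total toll of user $i$ is therefore $\iint[4y_i\sum_jy_j+\Psi(y_i)]$, where $j$ ranges over the users admitted earlier. Summing the admission tests gives \eqref{e:adm}.

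An admitted user fails only if $d_i$ exceeds its net laxity, that is, only if $w_id_i>v_i$. By Lemma~\ref{l:coll}, the failed value is at most $X\le V/2$.
\end{proof}

Next, let $\mathcal J$ be the set of users that an optimal schedule completes and NLB rejects, and let $v(\mathcal J)$ be their value. Then $\OPT\le V+v(\mathcal J)$. Each $j\in\mathcal J$ was given a weight $w_j$ in step a), and we use these weights as multipliers in \eqref{e:cap}. From here on, $y$ is the final congestion. Define
\[
p_j(t,z)=\mathbf 1\{t\in W_j\}\,\PP(w_jR_j>z),\qquad p=\max_{j\in\mathcal J}p_j,\qquad q=4y+\psi(p).
\]
Let $G(t,z)$ be the probability that at least two users $j\in\mathcal J$ with $t\in W_j$ have $w_jR_j>z$. An empty maximum is zero.

\begin{lemma}\label{l:rej}
For every $j\in\mathcal J$,
\begin{equation}\label{e:one}
w_jL_j\le4\iint yp_j+w_jT_j\,\E[R_j\psi(U_j)] .
\end{equation}
Moreover,
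\begin{equation}\label{e:all}
v(\mathcal J)\le\iint\Big[qp+\frac92q^2-\frac12G\Big].
\end{equation}
\end{lemma}
\begin{proof}
With $S=S(w_j)$, step a) gives $w_jF_j=\int_S(\beta-\pi)+\int_S\pi-v_j$. Rejection gives $\int_S\pi>2v_j$. Put $\beta_j=w_jR_j$, and let $\pi_j(t)$ be the toll at $(t,U_j)$ under the final congestion. Tolls only grow as users are admitted, so
\begin{equation}\label{e:dual}
w_jF_j\ge v_j+\int_{W_j}\E(\beta_j-\pi_j)^+\,dt .
\end{equation}
Dropping $v_j$ and the positive part yields $w_jL_j\le\int_{W_j}\E\pi_j\,dt$, which is \eqref{e:one}.

The optimal schedule completes $\mathcal J$, so \eqref{e:cap} and \eqref{e:dual} give
\[
v(\mathcal J)\le\int\E\Big[\max_j\beta_j-\sum_j(\beta_j-\pi_j)^+\Big]dt,
\]
where $j$ ranges over the users of $\mathcal J$ with $t\in W_j$. If $z<\beta_j$, then $U_j\le p_j(t,z)\le p(t,z)$. Hence $\pi_j\le\int_0^{\beta_j}q\,dz$.

Let $\beta_{(1)}\ge\beta_{(2)}$ be the two largest $\beta_j$, taken as zero when absent. Keeping only their terms in the sum, we bound the bracket by
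\[
\int_0^{\beta_{(1)}}q\,dz+\int_0^{\beta_{(2)}}q\,dz-\beta_{(2)} .
\]
Its expectation is $\int[q(G_1+G)-G]\,dz$, where $G_1=\PP(\beta_{(1)}>z)$.

We claim that $G_1\le p+2\sqrt G$. Divide the events $\{\beta_j>z\}$ into two groups, adding each event to the group whose union is currently less likely. The final union probabilities $a\le a'$ satisfy $a'\le a+p$. Independence gives $G\ge aa'\ge a^2$, so $G_1\le a+a'\le p+2\sqrt G$. Since also $G\le\sqrt G$,
\[
q(G_1+G)-G\le qp+3q\sqrt G-G\le qp+\tfrac92q^2-\tfrac12G.\qedhere
\]
\end{proof}

It remains to control $p$. A rejected user may have a large weight at a time of low congestion, because another part of its window is congested. We handle this with the Hardy--Littlewood maximal inequality \cite{HL}, which was used for speed scaling in \cite{BKP}. For $f\ge0$ on $\mathbb R$, let $f^*(t)$ be the supremum of the averages of $f$ over intervals containing $t$. Then
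\begin{equation}\label{e:HL}
\int(f^*)^2\le8\int f^2 .
\end{equation}

For the rest of this section, the system has $\epsilon$-laxity and we choose
\begin{equation}\label{e:psi}
\psi(u)=\frac{\epsilon u}{50(\epsilon+u)},\qquad \Phi(x)=\frac{\epsilon x^2}{\epsilon+x}.
\end{equation}
On $[0,1]$, concavity gives $\Psi(x)\ge x\psi(x)/2=\Phi(x)/100$, and we also have $x^2\le2\Phi(x)/\epsilon$. Expanding $y^2$ shows that $\Phi(y)\le\sum_i\Phi(y_i)+2\sum_{i<j}y_iy_j$. Thus \eqref{e:adm} implies
\begin{equation}\label{e:energy}
\iint\Phi(y)\le200V,\qquad \iint y^2\le400V/\epsilon .
\end{equation}

\begin{lemma}\label{l:p}
With the choice \eqref{e:psi}, $\ \iint\Phi(p)\le4\iint G+1.3\cdot10^6\,V/\epsilon$.
\end{lemma}
\begin{proof}
Let $\bar w(t)=\max\{w_j:j\in\mathcal J,\ t\in W_j\}$. We first show that for every $t$,
\begin{equation}\label{e:step1}
\int\Phi(p)\,dz\le3\epsilon\bar w+\int G\,dz .
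\end{equation}
Note that $\Phi(p)\le\min\{p^2,\epsilon p\}$, and that $p\le\bar w/z$ by Markov's inequality. The levels $z$ with $p\le\epsilon$ therefore contribute at most $\int\min\{\epsilon,\bar w/z\}^2dz=2\epsilon\bar w$.

The sets $\{z:p_j(t,z)>\epsilon\}$ are nested. Let user $k$ have the largest one. At a level with $p>\epsilon$, either $p=p_k$, or another user attains $p$ and $G\ge pp_k\ge\epsilon p$. These levels contribute at most $\epsilon w_k+\int G\,dz$. This proves \eqref{e:step1}.

Next we bound $\int\bar w$. Let $\hat y=y\mathbf 1\{y>\epsilon/8\}$, so that $y\le\hat y+\epsilon/8$ and $\hat y\le9\Phi(y)/\epsilon$. Since $\iint p_j=w_jT_j$ and $\psi\le\epsilon/50$, inequality \eqref{e:one} gives
\[
\epsilon w_jT_j\le10\iint\hat yp_j .
\]
Let $Z_j\subseteq W_j$ be the set of times at which $j$ attains $\bar w$, with ties broken by index. These sets are disjoint, and
\begin{equation}\label{e:step2}
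\epsilon\int\bar w\,dt=\sum_j\epsilon w_j|Z_j|\le10\int_0^\infty\sum_j\frac{|Z_j|}{T_j}\int_{W_j}\hat yp_j\,dt\,dz .
\end{equation}
Fix $z$ and put $Y(t)=\sum_jp_j(t,z)$. Call $j$ \emph{crowded} if $Y>3$ throughout $W_j$.

Every uncrowded user has a point $t_j\in W_j$ with $Y(t_j)\le3$. Fix $t$ and consider the uncrowded users with $t\in W_j$ and $t_j\le t$. The largest of their points $t_j$ lies in all their windows, so their $p_j$ sum to at most $3$. The same holds for those with $t_j>t$. Hence the uncrowded users contribute at most $6\int\hat y\,dt$ to the inner sum in \eqref{e:step2}.

Where $Y>3$, the number of bids $w_jR_j$ above $z$ has mean $Y$ and variance at most $Y$. Chebyshev's inequality gives $1-G\le Y/(Y-1)^2\le3/4$, so $1\le2\sqrt G$. Let $y^*$ be the maximal function of $y(\cdot,z)$. A crowded user contributes at most $\int_{Z_j}y^*dt\le\int_{Z_j}2y^*\sqrt G\,dt$.

Combining the two cases, and then using \eqref{e:HL} and \eqref{e:energy},
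\[
\epsilon\int\bar w\,dt\le\iint\big[60\hat y+20y^*\sqrt G\big]
\le\iint\big[60\hat y+100(y^*)^2+G\big]
\le\iint G+\frac{428000\,V}{\epsilon}.
\]
Integrating \eqref{e:step1} over $t$ finishes the proof.
\end{proof}

\begin{theorem}\label{t:main}
Assume independent channels, with arbitrary and possibly different distributions, and arbitrary values. In systems with $\epsilon$-laxity, NLB with the choice \eqref{e:psi} is $(10^6/\epsilon)$-competitive.
\end{theorem}
\begin{proof}
If $y\le\psi(p)$, then $yp\le\Phi(p)/50$. Otherwise $\epsilon p/y\le50(\epsilon+p)\le100$, and
\[
yp=\frac{\Phi(y)}\epsilon\Big(p+\frac{\epsilon p}y\Big)\le\frac{101\,\Phi(y)}\epsilon .
\]
Thus $qp\le\Phi(p)/10+404\Phi(y)/\epsilon$. Also $q^2\le32y^2+2\psi(p)^2$ and $\psi(p)^2\le\Phi(p)/2500$. Substituting in \eqref{e:all},
\[
v(\mathcal J)\le\iint\Big[\frac{\Phi(p)}8-\frac G2+\frac{404\,\Phi(y)}\epsilon+144y^2\Big].
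\]
When Lemma~\ref{l:p} is applied, the terms in $G$ cancel. With \eqref{e:energy} we obtain $v(\mathcal J)\le4\cdot10^5\,V/\epsilon$. The result follows from $\OPT\le V+v(\mathcal J)$ and $V\le2\,\ALG$.
\end{proof}

\section{Policies for Homogeneous-Channel Systems}

We now assume homogeneous channels. Let $R$ and $R'$ be the rates of two users. The two-user diversity gain is $g_2=\E\max\{R,R'\}$, and we put
\[
\kappa=2-g_2=\E\min\{R,R'\}=\int_0^\infty\PP(R>z)^2dz=2\,\E[RU]\in(0,1].
\]
For a constant channel $\kappa=1$. For an ON/OFF channel, $\kappa$ is the probability of being ON.

\subsection{Tasks with Arbitrary Values}

\begin{theorem}\label{t:hom}
Assume homogeneous channels, arbitrary values and $\epsilon$-laxity. Let $\Lambda=\max\{1,\kappa/\epsilon\}$. Then NLB with $\psi(u)=u/\Lambda$ is $(4\cdot10^4\Lambda^2)$-competitive.
\end{theorem}
\begin{proof}
Let $\|\cdot\|$ be the $L^2$ norm in $(t,z)$, and let $f(t)^2=\int y(t,z)^2dz$. Since $\Psi(x)=x^2/(2\Lambda)$, inequality \eqref{e:adm} gives $\|y\|^2\le4\Lambda V$.

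We have $\E[R\psi(U)]=\kappa/(2\Lambda)\le\epsilon/2$, and $\int p_j^2\,dz=\kappa w_j$ on $W_j$. By \eqref{e:one} and the Cauchy--Schwarz inequality,
\[
\epsilon w_jT_j/2\le4\sqrt{\kappa w_j}\int_{W_j}f .
\]
Hence $\sqrt{\kappa w_j}\le8\Lambda f^*(t)$ for all $t\in W_j$. By homogeneity, $p(t,\cdot)$ equals $p_j(t,\cdot)$ for the user of largest weight at time $t$. So \eqref{e:HL} gives $\|p\|\le23\Lambda\|y\|$, and therefore $\|q\|\le27\|y\|$. Now \eqref{e:all} yields
\[
v(\mathcal J)\le4000\Lambda\|y\|^2\le16000\Lambda^2V,
\]
and Lemma~\ref{l:adm} completes the proof.
\end{proof}

\subsection{Tasks with Equal Values}

Let all values be $1$, and allow any $L_i\ge0$. Put $\ell_i=L_i/\kappa$, and define the \emph{tightness} $x_i=T_i/\ell_i$, which may be infinite. By \eqref{e:cap}, two users present together accumulate shortfall at total rate at least $\kappa$. If both are completed, then
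\begin{equation}\label{e:pair}
|W_i\cap W_j|\le\ell_i+\ell_j .
\end{equation}
Theorem~\ref{t:hom} covers users of bounded tightness. The next two lemmas cover the others.

\begin{lemma}\label{l:mid}
For each $H\ge4$, there is a $36$-competitive randomized policy for users with $H^2\le x_i<H^4$.
\end{lemma}
\begin{proof}
For $k\in\mathbb Z$, let band $k$ consist of the users with $H^k\le T_i<H^{k+1}$. They satisfy $H^{k-4}<\ell_i<H^{k-1}$. Choose a residue modulo $12$ uniformly at random, and keep only the bands with that residue.

In each kept band, run the standard interval selection rule \cite{Faigle}. At most one user is held. A new user is held if the band is free, or if its deadline is earlier than that of the held user, who is then dropped. A user held until its deadline is a \emph{survivor}, and it frees the band before simultaneous arrivals are examined. The user held in band $k$ bids $w_kR_i$ in every mini-slot, where $w_k=H^{4-k}/\kappa$.

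Let $\alpha_k$ be the number of survivors that the rule produces in band $k$. Every window of the band contains the deadline of a survivor. Moreover, no three users of the band with a common point can all be completed. Indeed, one of their windows is covered by the other two, so \eqref{e:pair} would make its length less than $4H^{k-1}\le H^k$. Hence $\OPT\le2\sum_k\alpha_k$, where the sum is over all bands.

Each survivor ends a holding period that is no longer than the window of the first user held in it. Thus band $k$ is occupied for at most $\alpha_kH^{k+1}$ time. By the Cauchy--Schwarz inequality, $\E\min\{wR,w'R'\}\le\kappa\sqrt{ww'}$. Lemma~\ref{l:coll} therefore bounds the total weighted loss by
\[
\sum_{k\text{ kept}}\alpha_kH^{k+1}\sum_{d\ge1}H^{4-k-6d}\le\frac13\sum_{k\text{ kept}}\alpha_k .
\]
A survivor fails only if its weighted loss exceeds $w_kL_i>1$. So at least two thirds of the survivors are completed, and $\E[\ALG]\ge\frac1{18}\sum_k\alpha_k\ge\OPT/36$.
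\end{proof}

\begin{lemma}\label{l:tight}
Suppose that a schedule completes a set $\mathcal O$ of users, all with $x_i\ge16/\kappa$. Then at least $|\mathcal O|/56$ of them can be completed by serving one user at a time at rate $1$.
\end{lemma}

The proof is given in Appendix~\ref{a:tight}. We combine this lemma with the theorem of Kalyanasundaram and Pruhs \cite{KP}: on one preemptive machine with arbitrary release times, sizes and deadlines, a randomized online policy completes in expectation an absolute constant fraction of the optimal number of jobs.

\begin{theorem}\label{t:unit}
Assume homogeneous channels and equal values, with arbitrary arrivals, file sizes and deadlines. There is a randomized policy with competitive ratio at most $C\lceil\log_2\log_2(16/\kappa)\rceil$, where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Divide the users into classes by tightness.

a) Users with $x_i<16$ have $(\kappa/16)$-laxity, so Theorem~\ref{t:hom} applies with $\Lambda=16$.

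b) Users with $16\le x_i<16/\kappa$ are divided into the ranges $[H^2,H^4)$, where $H=4^{2^s}$ and $s=0,1,\ldots$. Lemma~\ref{l:mid} applies to each range.

c) For users with $x_i\ge16/\kappa$, run the policy of \cite{KP} and give all mini-slots to the user it selects. By Lemma~\ref{l:tight}, this has an absolute constant ratio.

There are $K=\lceil\log_2\log_2(16/\kappa)\rceil$ classes. Following \cite{ABFR}, choose one uniformly at random and serve only that class. Since $\OPT$ is at most the sum of the optima of the classes, the ratio is $O(K)$.
\end{proof}

\section{Lower Bounds}

The next theorem adapts the nested-window adversaries of machine-job scheduling \cite{Canetti,Chen}. It shows that the order $1/\epsilon$ in Theorem~\ref{t:main} is optimal for every fixed fading distribution, and that the exponent $2$ in Theorem~\ref{t:hom} cannot be lowered, among deterministic policies.

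\begin{theorem}\label{t:lower}
Assume homogeneous channels, arbitrary values and $\epsilon$-laxity. For every distribution and every $\epsilon$, each deterministic policy has ratio at least $\kappa/(24\epsilon)$. There are also distributions and values of $\epsilon$, with $\kappa/\epsilon$ arbitrarily large, for which the ratio is at least $(\kappa/\epsilon)^2/384$.
\end{theorem}
\begin{proof}
Let $\lambda\ge1$ and $\varphi=\E\min\{\lambda R,R'\}$. We show that if $\varphi\ge4\lambda\epsilon$, then the ratio is at least $\varphi/(24\epsilon)$. We may assume that this bound exceeds $1$. Let $m$ be the largest integer strictly below $\varphi/(8\epsilon)$. By \eqref{e:cap}, any two users satisfy
\begin{equation}\label{e:two}
\lambda(1-c_1)+(1-c_2)\ge\varphi .
\end{equation}

All users will have $L_i=\epsilon T_i$. The first has value $1$. If it is not alive at the midpoint of its window, stop; then $\ALG=0$. Otherwise it becomes the \emph{current} user.

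Let the current user have window length $T$ and value $v$. Divide the second half of its window into $m$ windows of length $T'=T/(2m)$. Release a user of value $v/2$ in each of them in turn, until one is alive at its own midpoint. If this happens, then by \eqref{e:two} the current user has shortfall at least
\[
\varphi T'/2-\lambda\epsilon T'\ge\varphi T/(8m)>\epsilon T .
\]
The new user is then the only one alive. It becomes current, and the step is repeated.

If all $m$ users of some step fail, then $\ALG\le v$ and $\OPT\ge mv/2$. Otherwise stop after $m$ replacements, when $\ALG\le2^{-m}$ and $\OPT\ge1$. In both cases the ratio is at least $m/2\ge\varphi/(24\epsilon)$.

Taking $\lambda=1$ proves the first claim, which is trivial if $\kappa<4\epsilon$. For the second, let $0<\delta<1$. Let $R=\delta+(1-\delta)/\delta$ with probability $\delta$, and $R=\delta$ otherwise. Then $\kappa=\delta(2-\delta)$. With $\lambda=\delta^{-2}$ and $\epsilon=\delta^2/4$, we have $\varphi=1=4\lambda\epsilon$. Finally, $(\kappa/\epsilon)^2\le16/\epsilon$ and $\kappa/\epsilon\ge4/\delta$.
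\end{proof}

We finally show that Theorem~\ref{t:main} needs independence and that Theorem~\ref{t:unit} needs homogeneity. The proof is given in Appendix~\ref{a:nec}.

\begin{theorem}\label{t:nec}
a) If the channels may be correlated and the values are arbitrary, no deterministic policy has a bounded ratio, even with identical marginal distributions and $\frac12$-laxity.

b) If the channels are independent with arbitrary distributions and no laxity is assumed, every randomized policy has ratio at least $n/2$ on sequences of $n^2$ users, for each $n\ge2$. This holds even with equal values and identical deadlines.
\end{theorem}

\section{Conclusion and Future Work}

We have studied the entire value model in overloaded systems on the exact capacity region. With independent fast fading and $\epsilon$-laxity, NLB attains the optimal deterministic order $1/\epsilon$, uniformly over all fading distributions. With homogeneous channels, the two-user diversity gain determines how much laxity a bounded deterministic ratio requires. If the values are also equal, a randomized policy requires none.

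Our ratios concern completed value, not the number of missed deadlines, and their constants are large and have not been optimized. It remains open whether the factor $\log\log(16/\kappa)$ in Theorem~\ref{t:unit} is necessary, and which guarantees survive without time scale separation.

\appendices

\section{Proof of Lemma \ref{l:tight}}\label{a:tight}

Order $\mathcal O$ by increasing window length. For $j$ before $i$, let $e(j,i)=\min\{1,|W_i\cap W_j|/L_i\}$. When $L_i=0$, this is $1$ for an overlap of positive length and $0$ otherwise. We claim that $\sum_ie(j,i)\le14$ for every $j$.

The closure of a later window that overlaps $W_j$ contains an endpoint of $W_j$. Divide these later users into four groups, according to the endpoint and to a side of it that holds at least half of the window. Number the users of one group $1,2,\ldots$ in order.

Consecutive users $n$ and $n+1$ overlap by at least $T_n/2$. Since $\ell_n\le\kappa T_n/16$, inequality \eqref{e:pair} gives $\ell_{n+1}\ge T_n/4$, and hence $T_{n+1}\ge4T_n/\kappa$. It follows that
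\[
L_{n+2}=\kappa\ell_{n+2}\ge\kappa T_{n+1}/4\ge T_n\ge4^{n-1}T_j .
\]
Each group therefore contributes at most $2+4/3$, which proves the claim.

Sample each user independently with probability $1/28$. Delete a sampled user $i$ if the sum of $e(j,i)$ over earlier sampled users is at least $1$. By Markov's inequality, the expected number deleted is at most $14|\mathcal O|/28^2$. So some outcome leaves at least $|\mathcal O|/56$ users.

At each time, serve the first remaining user whose window contains that time. The shortfall of user $i$ is at most its total overlap with earlier remaining users, which is at most $L_i$. All remaining users are completed. \qed

\section{Proof of Theorem \ref{t:nec}}\label{a:nec}

\emph{a)} Fix an integer $m\ge2$ and take $N=m^3$ groups of users. The channel state is $0$ with probability $1/2$, and each of $1,\ldots,N$ with probability $1/(2N)$. A user of group $g$ has rate $N$ in state $g$, rate $1$ in state $0$, and rate $0$ otherwise. Every user has $F_i=T_i/2$, so its group's own state exactly suffices for it.

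Each group has a long user with window $(0,1]$ and value $1$. It also receives short users of value $1/m$ in consecutive windows of length $1/m^2$, until one is completed or time $1$ is reached.

If the policy completes no short user of a group, it earns at most $1$ there, while $m$ is attainable using only that group's state. If it completes a short user but not the long one, it earns $1/m$, while $1$ is attainable. If it completes both, the group draws at least $1/(2m^2)$ data from state $0$. That state supplies only $1/2$ in total, so at most $m^2$ groups are of this kind. Since $\OPT\ge m^3$,
\[
\ALG\le\OPT/m+2m^2\le3\,\OPT/m .
\]
As $m$ is arbitrary, the ratio is unbounded.

\emph{b)} We encode an online independent set instance (cf.\ \cite{HIMT}) in the distributions, and leave the rates unnormalized. For $k=1,\ldots,n$, a batch of $n$ users arrives at time $k$, with deadline $n+1$. One user of each batch, chosen uniformly and independently, is \emph{good}. The others are \emph{bad}.

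Assign distinct positive integer labels to all batches and to all pairs (user, later batch). A user $i$ of batch $k$ carries the label of batch $k$, the labels $(i,k')$ for all $k'>k$, and the labels $(j,k)$ for all bad users $j$ of earlier batches. It carries at most $n^2$ labels. Two users of one batch share a label, and so do any two bad users. Two good users share none.

Let $\eta=n^{-7}/2$. For each label $a$ that it carries, a user has rate $\eta^{-2a}$ with probability $\eta^a$. Otherwise its rate is zero. Set $F_i=T_i\E R_i-1/3$, so each user tolerates a shortfall of $1/3$ relative to its mean rate. Summing over the labels $a$ of $i$ and $a'$ of $j$,
\[
\E\min\{R_i,R_j\}=\sum_{a,a'}\eta^{|a-a'|}.
\]

For two good users this is at most $n^4\eta$. If the good users always bid with weight $1$, Lemma~\ref{l:coll} bounds their total loss by $n\cdot\frac{n^2}2\cdot n^4\eta=1/4$. Hence $\OPT\ge n$.

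For two users sharing a label, the sum is at least $1$. By \eqref{e:cap}, they cannot both stay alive through one common unit of time. Thus at most one bad user is completed. Also, at most one user of batch $k$ is alive at time $k+1$. The input before that time is independent of which user of batch $k$ is good, so this good user is completed with probability at most $1/n$.

The expected number of completions is therefore at most $2$. Some fixed choice of the good users then gives $\E[\ALG]\le2$, while $\OPT\ge n$. \qed

\begin{thebibliography}{99}
\bibitem{Sadiq} B. Sadiq and G. de Veciana, ``Balancing SRPT prioritization vs opportunistic gain in wireless systems with flow dynamics,'' in \emph{Proc. ITC}, 2010.
\bibitem{Aalto} S. Aalto, A. Penttinen, P. Lassila, and P. Osti, ``On the optimal trade-off between SRPT and opportunistic scheduling,'' in \emph{Proc. ACM SIGMETRICS}, 2011.
\bibitem{Agarwal} M. Agarwal and A. Puri, ``Base station scheduling of requests with fixed deadlines,'' in \emph{Proc. IEEE INFOCOM}, 2002.
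\bibitem{ElAzzouni} S. ElAzzouni, E. Ekici, and N. Shroff, ``Is deadline oblivious scheduling efficient for controlling real-time traffic in cellular downlink systems?'' arXiv:2002.06474, 2020.
\bibitem{Wu} H. Wu, Y. Zhang, and X. Liu, ``Laxity-based opportunistic scheduling with flow-level dynamics and deadlines,'' arXiv:1210.1037, 2012.
\bibitem{WuLin} H. Wu, X. Lin, X. Liu, and Y. Zhang, ``Application-level scheduling with deadline constraints,'' in \emph{Proc. IEEE INFOCOM}, 2014.
\bibitem{Canetti} R. Canetti and S. Irani, ``Bounding the power of preemption in randomized scheduling,'' \emph{SIAM J. Comput.}, vol. 27, 1998.
\bibitem{Lucier} B. Lucier, I. Menache, J. Naor, and J. Yaniv, ``Efficient online scheduling for deadline-sensitive jobs,'' in \emph{Proc. ACM SPAA}, 2013.
\bibitem{Eberle} F. Eberle, ``$O(1/\varepsilon)$ is the answer in online weighted throughput maximization,'' in \emph{Proc. STACS}, 2024.
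\bibitem{Chen} L. Chen, F. Eberle, N. Megow, K. Schewior, and C. Stein, ``A general framework for handling commitment in online throughput maximization,'' arXiv:1811.08238, 2018.
\bibitem{Baruah} S. Baruah, J. Haritsa, and N. Sharma, ``On-line scheduling to maximize task completions,'' in \emph{Proc. IEEE RTSS}, 1994.
\bibitem{KP} B. Kalyanasundaram and K. Pruhs, ``Maximizing job completions online,'' \emph{J. Algorithms}, vol. 49, 2003.
\bibitem{Moseley} B. Moseley, K. Pruhs, C. Stein, and R. Zhou, ``A competitive algorithm for throughput maximization on identical machines,'' in \emph{Proc. IPCO}, 2022.
\bibitem{AAP} B. Awerbuch, Y. Azar, and S. Plotkin, ``Throughput-competitive on-line routing,'' in \emph{Proc. IEEE FOCS}, 1993.
\bibitem{HL} G. H. Hardy and J. E. Littlewood, ``A maximal theorem with function-theoretic applications,'' \emph{Acta Math.}, vol. 54, 1930.
\bibitem{BKP} N. Bansal, T. Kimbrel, and K. Pruhs, ``Speed scaling to manage energy and temperature,'' \emph{J. ACM}, vol. 54, 2007.
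\bibitem{Faigle} U. Faigle and W. M. Nawijn, ``Note on scheduling intervals on-line,'' \emph{Discrete Appl. Math.}, vol. 58, 1995.
\bibitem{ABFR} B. Awerbuch, Y. Bartal, A. Fiat, and A. Ros\'en, ``Competitive non-preemptive call control,'' in \emph{Proc. ACM-SIAM SODA}, 1994.
\bibitem{HIMT} M. M. Halld\'orsson, K. Iwama, S. Miyazaki, and S. Taketomi, ``Online independent sets,'' \emph{Theoret. Comput. Sci.}, vol. 289, 2002.
\end{thebibliography}

\end{document}
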